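# Long Wedges: Efficient Tensor Completion from Samples That Look Uniform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wedge sampling completes a low-rank order-$k$ tensor of side length $n$ from $\tilde O(n)$ entries, whereas efficient algorithms are conjectured to need about $n^{k/2}$ uniform entries. A wedge sample is easy to tell from a uniform one. We ask whether this is true of every sampling scheme that breaks the barrier. For subgraph statistics of small treewidth, the answer is no. We construct a non-adaptive scheme with $n^{1+O(1/\log\log n)}$ entries whose designer can complete every incoherent, well-conditioned tensor of fixed rank in polynomial time, even when the noise is as large as the entries. Yet every linear combination of pattern counts of size up to $n^{c/\log\log n}$ and treewidth up to $\sqrt{\log n}$ has vanishing advantage in distinguishing the scheme from uniform sampling. The construction approximates a wedge by a signed combination of tensor networks of large girth, and plants these networks without disturbing the degree distribution. We also show that the term $1/\log\log n$ is necessary: below this scale, every scheme that passes the tests of treewidth two is useless to estimators of polylogarithmic degree.

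## 1 Introduction

An incoherent $n\times n$ matrix of fixed rank can be recovered efficiently from $\tilde O(n)$ uniformly random entries. A tensor of fixed rank and order $k\ge3$ also has $O(n)$ parameters, but the number of entries that efficient algorithms need depends on how the entries are chosen.

**Uniform sampling.** Least squares over the convex hull of rank-one sign tensors succeeds with $O(n)$ uniform entries [8], but it is not efficient. Spectral and sum-of-squares methods use $\tilde O(n^{k/2})$ entries [3, 18]. Barak and Moitra [3] related this exponent, in the noisy setting, to the conjectured hardness of refuting random constraint satisfaction problems.

**Structured sampling schemes.** Nearly linear sample size is attainable in polynomial time from a subtensor and some complete fibers [21], or from a few densely sampled slices and fibers [11]. Luo, Ma, Stephan and Zhu [16] showed that much less structure is enough. They sample *wedges*, that is, pairs of entries whose indices differ in one mode. They attribute the failure of spectral initialization under uniform sampling to its shortage of wedges. Each of these schemes can be recognized from the sampled locations alone, by counting pairs of entries that share indices.

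**Hidden structure in sparse hypergraphs.** The closest precedent for hiding such structure is due to Applebaum, Barak and Wigderson [2], who plant a small dependency in a sparse random system and use it as a secret key. Bogdanov, Kothari and Rosen [5] analyze a scheme of this type with low-degree polynomials. Those keys distinguish structured data from noise. Many hidden parity checks appear in the pseudorandom codes of [6], and low-degree bounds for other planted hypergraphs appear in [4, 9]. Completion requires a plant that reaches almost every index and recovers every real tensor of a given rank. We know of no earlier hidden construction with these properties.

### 1.1 Our approach

We study the following question. *Must a sampling scheme that makes tensor completion easy look different from uniform sampling?*

**Failure of naive hiding.** Consider $N=n^{1+o(1)}$ entries. A uniform sample contains at most $n^{o(1)}$ wedges, so it has no room to hide $n$ of them. Adding $n$ copies of some other connected shape fails as well. It creates at least $n$ extra pairs of entries with a common index, and under uniform sampling the number of such pairs fluctuates by only $O(N/\sqrt n)$.

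**A remedy via long wedges.** In a wedge, every index occurs twice except for two indices $i,i'$. We call any set of entries with this property a *long wedge*. The expected product of its entries, as a matrix in $(i,i')$, is supported on the singular subspace we want. For rank-one sign tensors this is the familiar use of even covers [7]. A long wedge can have large girth, so that its small pieces look like those of a uniform sample. We plant many long wedges, and compensate for each repeated index by removing that index once from the rest of the sample.

**Theorem 1 (informal).** *Fix the order, rank, incoherence and condition number.*

1. *(Recovery.) For $N=n^{1+C/\log\log n}$ there is a non-adaptive scheme whose designer recovers the tensor in polynomial time, with relative error $(n/N)^{1/2-o(1)}$ at constant noise level. Without noise, the error is smaller than every power of $1/n$.*
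2. *(Concealment.) Pattern tests of size $n^{c/\log\log n}$ and treewidth $\sqrt{\log n}$ have vanishing advantage against this scheme.*
3. *(Optimality.) For every $K$ there is $c_K>0$ such that, if $N\le n^{1+c_K/\log\log n}$, estimators of degree $(\log n)^K$ fail on every scheme with property 2.*

All three statements are unconditional. The last two concern restricted classes of algorithms, as is usual in the low-degree method [15, 19].

### 1.2 Technical overview

- **Simulating a wedge at large girth.** For rank above one, the contraction of a long wedge can be indefinite or singular. We construct one signed combination that works for all tensors of rank $r$. To do so, we run an exponential-time estimator on an auxiliary tensor of side length $(\log n)^{3/4}$ and expand its output in the Fourier–Walsh basis. Wick's formula turns each term into long wedges (Theorem 4).
- **Cancellation of trees.** The plant may occupy a quarter of the sample, so its effect on tree counts must cancel to high order. Our compensation rule has an explicit generating function, and the cancellation reduces to Vandermonde's identity (Theorem 5).
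- **Short cycles from small dependencies.** An estimator of degree $D$ needs dependencies among $D$ entries. These force pairs of nearby cycles of length $O(\log D)$, which a very sparse uniform sample does not have (Theorem 7).

**Organization of the paper.** Section 2 gives definitions. Section 3 presents the scheme, Section 4 the estimator, and Section 5 the lower bound. The proofs are in Appendices A–D.

## 2 Preliminaries

**Tensor notation.** Fix $k\ge3$, $r\ge1$ and $\lambda>0$. We write $T_{(j)}$ for the mode-$j$ unfolding of $T\in\mathbb R^{n\times\cdots\times n}$ and assume
$$\|T\|_\infty\le1,\qquad \operatorname{rank}T_{(j)}=r,\qquad \sigma_r(T_{(j)})\ge\lambda n^{k/2}\qquad(j\in[k]).\tag{1}$$
A tensor that is $(\mu_1,\mu_2)$-incoherent in the sense of [16], with unfoldings of rank $r$ and condition number at most $\kappa$, satisfies (1) after scaling, with $\lambda^{-1}=\kappa r\sqrt{\mu_1\mu_2}$. We observe entries of $Y=T+\sigma W$, where $W$ has independent standard Gaussian entries and $0\le\sigma\le1$.

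For a graph $J$, let $\operatorname{cyc}(J)=\#\text{edges}-\#\text{vertices}+\#\text{components}$. We write $(x)_t$ for the falling factorial.

**Designs and tests.** A *design* is a law $\mathbb P$ on lists $x=(x_1,\dots,x_N)$ of elements of $[n]^k$. The uniform design is $\mathbb Q$, and $\Delta=N/n$. We call $v\in[N]$ a *position*, $(v,j)$ a *slot* of mode $j$, and $x_v(j)$ the *label* of that slot.

**Definition 2 (Pattern tests).** A *pattern* $F$ is a nonempty family of disjoint *blocks*, each consisting of at least two slots of one mode. Let $\mathbf 1_F(x)$ indicate that the labels are constant on each block. The *incidence graph* $I(F)$ joins each block to the positions of its slots. The *size* of $F$ is its number of positions, and its *width* is the treewidth of $I(F)$.

Let $\mathcal T_{D,w}$ be the span of the constants and all $\mathbf 1_F$ of size at most $D$ and width at most $w$. Set
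$$\operatorname{Adv}_{D,w}(\mathbb P)=\sup_{f\in\mathcal T_{D,w}\text{ nonconstant}}\frac{|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|}{\sqrt{\operatorname{Var}_{\mathbb Q}f}}.$$

Width two already includes wedge counts, degree moments, tree counts, and the self-avoiding walk and cycle counts that serve as proxies for spectral methods [12]. Treewidth governs the exponent in the cost of finding a pattern by color coding [1]. If $\mathbb P$ is invariant under relabeling the indices of each mode, as ours will be, then symmetrization shows that $\operatorname{Adv}_{w,w}$ also bounds the ordinary degree-$w$ advantage.

**Definition 3 (Networks and long wedges).** A *network* $G$ is a loopless multigraph whose edges are properly colored by $[k]$. A slot $(v,j)$ is *open* if the vertex $v$ has no edge of color $j$. A *long wedge in mode $j$* is a network with exactly two open slots, both of mode $j$, given in order. A network is *$(\gamma,w)$-sparse* if every subgraph $J$ of treewidth at most $w$ satisfies $\operatorname{cyc}(J)\le\gamma|V(J)|$.

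An ordinary wedge consists of two vertices joined by $k-1$ edges. Sparsity is preserved by disjoint unions, and for $w\ge2$ it implies girth at least $1/\gamma$.

For a long wedge $G$ and $\mathcal C\in\mathbb R^{r\times\cdots\times r}$, let $G(\mathcal C)$ be the $r\times r$ matrix obtained by placing $\mathcal C$ at every vertex and contracting along the edges. The ordinary wedge gives $\mathcal C_{(j)}\mathcal C_{(j)}^\top$.

## 3 Long wedge sampling

Our first result says that sparse long wedges can reproduce the ordinary wedge, with weights that do not depend on the tensor.

**Theorem 4 (Approximation by sparse long wedges).** *For every $\varepsilon>0$ there is $C_1=C_1(k,r,\varepsilon)$ such that the following holds for large $n$. Put*
$$h=C_1(\log n)^{3/4},\qquad \gamma=\frac{C_1}{\log\log n},\qquad w=\lfloor\sqrt{\log n}\rfloor .$$
*For each $j$ there are a family $\mathcal G_j$ of $(\gamma,w)$-sparse long wedges in mode $j$, each with at most $h$ vertices, and real weights $\omega(G)$, such that $\Omega_j:=\sum_{G\in\mathcal G_j}|\omega(G)|\le r^{k+1}2^h$ and*
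$$\Big\|\sum_{G\in\mathcal G_j}\omega(G)\,G(\mathcal C)-\mathcal C_{(j)}\mathcal C_{(j)}^\top\Big\|\le\varepsilon\qquad\text{whenever }\|\mathcal C\|_F\le1 .$$
*The families and weights can be computed by a randomized algorithm in time $n^{o(1)}$.*

We insert a network into a sample as follows.

> **Algorithm 1: Compensated planting**
>
> **Input:** A network $G$ with $m\le N/4$ vertices. Let $E_j$ be its set of edges of color $j$, and let $N_0=N-m$.
>
> 1. **Labels.** Give each edge and each open slot an independent uniform label in $[n]$. Write $y_e$ for the label of edge $e$. Each vertex now specifies an entry.
> 2. **Decoys.** Independently for each $j$, fill an urn with $N_0+|E_j|$ independent uniform labels. Remove one copy of $y_e$ for each $e\in E_j$. Deal the remaining labels in random order to $N_0$ *decoys* as their $j$th indices. If a removal is impossible, give the decoys independent uniform $j$th indices instead.
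> 3. **Output.** List the $N$ entries in uniformly random order. The *key* consists of $G$ and the positions of its vertices.

When all removals succeed, the multiset of labels in mode $j$ consists of the original urn and one label for each edge and open slot. These are $N$ independent uniform labels, just as under $\mathbb Q$. The same correction turns out to hide all patterns of small width.

**Theorem 5 (Sparse networks can be hidden).** *There is $c=c(k)>0$ such that the following holds for large $n$. Let $w\ge2$, let $G$ be a $(\gamma,w)$-sparse network with at most $N/4$ vertices, and suppose that*
$$\max\{N^{8\gamma},\log^2N\}\le\Delta\le n .$$
*Then the design $\mathbb P$ of Algorithm 1 satisfies $\operatorname{Adv}_{\Delta^c,w}(\mathbb P)\le\Delta^{-1/5}$.*

The test may depend on $G$. Only the positions of its vertices are secret.

## 4 Spectral method with long wedge sampling

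We keep the two stages of [16, Algorithm 2], which builds on [18], and replace wedge products by long wedge products.

> **Algorithm 2: Spectral completion with long wedges**
>
> **Input:** $N$ and the families of Theorem 4 for $\varepsilon=\lambda^2/2$. Put $M=\lfloor N/(4(k+1)h)\rfloor$.
>
> 1. **Sampling.** For each $j$, draw $M$ independent members of $\mathcal G_j$ with probabilities $|\omega(G)|/\Omega_j$. Apply Algorithm 1 to the disjoint union of these $kM$ long wedges and $M$ isolated vertices. Observe $Y$ at the sampled entries.
> 2. **Spectral method.** Let $i_G,i_G'$ be the labels of the open slots of a planted long wedge $G$. Using the key, sum over the $M$ long wedges in mode $j$ to form
> $$Z_j=\frac{n\Omega_j}{M}\sum_G\operatorname{sgn}(\omega(G))\Big(\prod_{v\in G}Y_{x_v}\Big)e_{i_G}e_{i'_G}^\top .$$
> Let $Q_j$ project onto the top $r$ left singular vectors of $Z_j$.
> 3. **Denoising.** Let $\tilde Y=\frac{n^k}{M}\sum_vY_{x_v}\mathbf e_{x_v}$, where $v$ ranges over the isolated vertices and $\mathbf e_x$ is a coordinate tensor.
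> 4. **Output:** $\hat T=\tilde Y\times_1Q_1\cdots\times_kQ_k$.

**Theorem 6 (Completion from a sample that looks uniform).** *There is $C_0=C_0(k,r,\lambda)$ such that the following holds for large $n$ when $n^{1+C_0/\log\log n}\le N\le n^{4/3}$.*

*(a) The design $\mathbb P$ of Algorithm 2 satisfies $\operatorname{Adv}_{\Delta^c,\sqrt{\log n}}(\mathbb P)\le\Delta^{-1/5}$.*

*(b) For every $T$ satisfying (1), with probability $1-o(1)$,*
$$\|\hat T-T\|_F\le (n/N)^{1/2-o(1)}\|T\|_F .$$

*(c) If $\sigma=0$, a polynomial-time refinement using the same observations has relative error at most $\exp(-\Delta^{1/4})$ with probability $1-o(1)$.*

The exponent $1/2$ in (b) is the parametric rate. Part (b) also allows noise of the same size as the entries. At nearly linear sample size, the noisy guarantees of [16] require the noise to be smaller than the entries by a power of $n$.

**Remark (scope).** We conjecture that no polynomial-time algorithm distinguishes this design from $\mathbb Q$. Part (a) is evidence for this conjecture and does not prove it. Exhaustive search for long wedges takes the quasi-polynomial time $N^{O(h)}$.

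Under the conjecture, completion without the key is as hard as completion from uniform samples, for every efficiently samplable tensor. Indeed, one could otherwise distinguish the two designs by running the completion algorithm on a known tensor.

## 5 Lower bound for designs that look uniform

Theorem 6 uses more than the $n\operatorname{polylog}n$ entries of wedge sampling. We show that this loss is necessary for low-degree estimators.

An estimator has *degree $D$* if each of its entries is a sum of functions of at most $D$ observed values. These functions may depend arbitrarily on the sampled locations and on any key. Polylogarithmic degree is the standard model for spectral methods [19]. The matrices $Z_j$ have degree $o(\log n)$.

**Theorem 7 (The cost of concealment).** *There are $c,C>0$, depending only on $k$, with the following property. Let $2\le D\le e^{\sqrt{\log n}}$ and $n\le N\le n^{1+c/\log D}$. Let $\mathbb P$ be any design with $\operatorname{Adv}_{C\log D,\,2}(\mathbb P)=O(1)$. Let $T$ be the tensor product of $k$ independent uniform sign vectors, and let $\sigma=0$. Then, with probability $1-o(1)$ over $x\sim\mathbb P$, every estimator of degree $D$ satisfies*
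$$\mathbb E_T\|\hat T-T\|_F^2\ge(1-o(1))\,n^k .$$

The zero estimator has error $n^k$. Taking $D=(\log n)^K$ gives part 3 of Theorem 1.

## Appendix A. Proof of Theorem 4

Let $d$ be a large integer constant, chosen below. Put
$$\ell=\lceil(\log n)^{3/4}\rceil,\qquad K=2^ked,\qquad \beta=8\log(2K)/\log\ell .$$
Let $\Sigma$ be the set of tensor products of $k$ vectors in $\{\pm1\}^\ell$. The incidence graph of a set of cells in $[\ell]^k$ joins each cell to its $k$ indices. Indices in different modes are regarded as distinct.

### A.1 A small sampling set

**Lemma 8.** *For large $\ell$ there is $H\subset[\ell]^k$ with $d\ell/2\le|H|\le d\ell$ such that:*

*(i) $|\operatorname{avg}_Hs-\operatorname{avg}_{[\ell]^k}s|\le2\sqrt{k/d}$ for all $s\in\Sigma$;*

*(ii) if a set of $u\le\ell^{3/4}$ cells of $H$ has a connected incidence graph, that graph has $\operatorname{cyc}\le2\beta u$.*

*Proof.* Draw $d\ell$ independent uniform cells. By Hoeffding's inequality and $|\Sigma|\le2^{k\ell}$, (i) holds with the bound $\sqrt{2k/d}$ with probability $1-o(1)$.

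The *excess* of a set of $u$ cells is the number of edges minus the number of vertices of its incidence graph. Reveal its $ku$ indices in turn. Excess at least $t\ge0$ requires $u+t$ repetitions, each of conditional probability at most $u/\ell$. The expected number of such sets is therefore at most
$$\binom{d\ell}{u}2^{ku}(u/\ell)^{u+t}\le K^u(u/\ell)^t .$$
For $u\le\ell^{3/4}$ and $t=\lceil\beta u\rceil$, this is at most $K^u\ell^{-\beta u/8-1/8}=2^{-u}\ell^{-1/8}$. So with probability $1-o(1)$, every connected set of $u\le\ell^{3/4}$ cells has $\operatorname{cyc}\le\lceil\beta u\rceil$.

The expected number of sets with $u\le1/\beta$ and nonnegative excess is at most $(2K)^{1/\beta}=\ell^{1/8}$. Delete one cell from each. With probability $1-o(1)$ this removes at most $\ell^{1/4}$ cells, so (i) holds. It also removes all duplicates. A connected set containing a cycle now has $\beta u>1$, which gives (ii). ∎

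### A.2 An auxiliary estimator

Fix $\mathcal C$ with $\|\mathcal C\|_F\le1$. Give each index $i\in[\ell]$ of each mode $j$ an independent uniform unit vector $\theta^j_i\in\mathbb R^r$. Define
$$X_{i_1\dots i_k}=\langle\mathcal C,\theta^1_{i_1}\otimes\cdots\otimes\theta^k_{i_k}\rangle .$$
Expanding in the entries of $\mathcal C$ shows that $X$ belongs to
$$\mathcal K=R\operatorname{conv}(\Sigma)\cap[-1,1]^{[\ell]^k},\qquad R=r^k.$$
Given $X$, let $(\xi_v)_{v\in H}$ be independent signs with means $X_v$. Let $\hat X(\xi)$ minimize $\sum_{v\in H}(\xi_v-\hat X_v)^2$ over $\mathcal K$, with a fixed rule for ties. The map $\xi\mapsto\hat X$ does not depend on $\mathcal C$.

We bound its error as in [8, 10]. Optimality and $\hat X-X\in2R\operatorname{conv}(\Sigma)$ give
$$\operatorname{avg}_H(\hat X-X)^2\le2\operatorname{avg}_H(\xi-X)(\hat X-X)\le4R\max_{s\in\Sigma}\operatorname{avg}_H(\xi-X)s .$$
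By the sub-Gaussian maximal inequality, the right side has expectation at most $8R\sqrt{k/d}$. The set $\Sigma$ is closed under entrywise products, so $(\hat X-X)^2\in4R^2\operatorname{conv}(\Sigma)$. Lemma 8(i) now yields
$$\mathbb E\operatorname{avg}_{[\ell]^k}(\hat X-X)^2\le16R^2\sqrt{k/d}.\tag{2}$$

Fix $j$ and write $\theta_i=\theta_i^j$. Put
$$g(\xi)=\ell^{1-k}\hat X_{(j)}\hat X_{(j)}^\top,\qquad g^*=\ell^{1-k}X_{(j)}X_{(j)}^\top .$$
Let $(i,i')$ be an independent uniform pair of distinct indices. Since $\mathbb E\,\theta\theta^\top=I/r$,
$$r^{k+1}\,\mathbb E[\theta_i\theta_{i'}^\top g^*_{ii'}]=\mathcal C_{(j)}\mathcal C_{(j)}^\top .$$
The entries of $X$ and $\hat X$ lie in $[-1,1]$, so $\mathbb E|g_{ii'}-g^*_{ii'}|\le2\,\mathbb E\operatorname{avg}_{[\ell]^k}|\hat X-X|$. By (2),
$$\big\|r^{k+1}\mathbb E[\theta_i\theta_{i'}^\top g_{ii'}(\xi)]-\mathcal C_{(j)}\mathcal C_{(j)}^\top\big\|\le8r^{2k+1}(k/d)^{1/4}.\tag{3}$$
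Choose $d$ so that the right side is at most $\varepsilon$.

### A.3 Expansion into long wedges

Fix $i\ne i'$ and write $g_{ii'}(\xi)=\sum_{S\subset H}\hat g_{ii'}(S)\prod_{v\in S}\xi_v$. Then $|\hat g_{ii'}(S)|\le1$, and
$$\mathbb E[\theta_i\theta_{i'}^\top g_{ii'}(\xi)]=\sum_{S\subset H}\hat g_{ii'}(S)\,\mathbb E\Big[\theta_i\theta_{i'}^\top\prod_{v\in S}X_v\Big].\tag{4}$$
We apply Wick's formula on the sphere; see [14] for related tensor network expansions. Odd moments of $\theta$ vanish. The tensor $\mathbb E\,\theta^{\otimes2t}$ is the average, over pairings of its $2t$ factors, of the corresponding product of identity matrices, multiplied by
$$\frac{(2t-1)!!}{r(r+2)\cdots(r+2t-2)}\in(0,1].$$

Thus $S$ contributes to (4) only if $i$ and $i'$ in mode $j$ are its only indices of odd degree. In that case, pair the slots of $S$ at each index uniformly at random, leaving one slot open at $i$ and one at $i'$. This produces a long wedge $G$ with vertex set $S$. The last expectation in (4) is the mean of $G(\mathcal C)$, times a number in $(0,1]$ that does not depend on $\mathcal C$.

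Averaging over $(i,i')$ writes the first matrix in (3) as $\sum_G\omega(G)G(\mathcal C)$, with $\sum_G|\omega(G)|\le r^{k+1}2^{|H|}$. To compute the weights, one solves $2^{|H|}$ convex quadratic programs of size $2^{O(\ell)}$ and enumerates the pairings. This takes time $e^{O(\ell\log\ell)}=n^{o(1)}$.

### A.4 Sparsity

Let $J$ be a connected subgraph of such a $G$ with at most $\ell^{3/4}$ vertices. Subdivide its edges, and identify subdivision points that come from the same index. The result is a subgraph of the incidence graph of $V(J)\subset H$. Identifying vertices of a connected graph cannot decrease $\operatorname{cyc}$, so Lemma 8(ii) gives $\operatorname{cyc}(J)\le2\beta|V(J)|$.

Now let $J\subset G$ have $u$ vertices and treewidth at most $w$. In a rooted tree decomposition, take a lowest bag whose subtree covers more than $\ell^{3/4}$ vertices. Delete the vertices of this bag, set aside the other vertices covered by the subtree, and repeat. This deletes at most $(w+1)u/\ell^{3/4}$ vertices and leaves components of size at most $\ell^{3/4}$. Degrees are at most $k$, so
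$$\operatorname{cyc}(J)\le k(w+1)u/\ell^{3/4}+2\beta u\le3\beta u .$$
Here we used $w/\ell^{3/4}=O((\log n)^{-1/16})=o(\beta)$. Since $\beta=O(1/\log\log n)$ and $|H|\le d\ell$, the theorem follows. ∎

## Appendix B. Proof of Theorem 5

Constants in this appendix depend only on $k$. Put $D=\Delta^c$, with $c\le1/4$ sufficiently small.

For a pattern $F$, let $\mathcal S(F)$ be its set of slots, let $|F|$ be its number of blocks, and put $a(F)=|\mathcal S(F)|-|F|$. Then $\mathbb E_{\mathbb Q}\mathbf 1_F=n^{-a(F)}$. If $F$ has size $u$, Euler's formula reads
$$u-a(F)=\#\text{components of }I(F)-\operatorname{cyc}(I(F)).\tag{5}$$
There are at most $(Cu)^{Cu}$ patterns on $u$ given positions.

Identify $[n]$ with $\mathbb Z_n$. For a $\mathbb Z_n$-valued function $\alpha$ on slots, let $\chi_\alpha(x)$ be the associated character. Let $\mathcal A(F)$ be the set of $\alpha$ with support exactly $\mathcal S(F)$ that sum to zero on every block of $F$. Define
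$$K_F=n^{-a(F)/2}\sum_{\alpha\in\mathcal A(F)}\chi_\alpha .$$

### Step 1. Reduction to single patterns

The function $n^{a(F)}\mathbf 1_F$ is the sum of $\chi_\alpha$ over all $\alpha$ supported within $\mathcal S(F)$ that sum to zero on each block. Group these by support. Restricting a pattern to fewer slots increases neither its size nor its width. Hence every $f\in\mathcal T_{D,w}$ can be written as
$$f=\mathbb E_{\mathbb Q}f+\sum_{\mathcal S}f_{\mathcal S},\qquad f_{\mathcal S}=\sum_{F:\,\mathcal S(F)=\mathcal S}b_FK_F,$$
where only patterns of size at most $D$ and width at most $w$ occur. The $f_{\mathcal S}$ are orthogonal in $L^2(\mathbb Q)$.

**Lemma 9.** *If $F$ has size $u\le D$ and slot set $\mathcal S$, then $|b_F|\le(Cu)^{Cu}\|f_{\mathcal S}\|_2$.*

*Proof.* Put $g=\sum_{F:\mathcal S(F)=\mathcal S}b_Fn^{a(F)/2}\mathbf 1_F$. Let $\mathbb E_s$ average over the label of slot $s$. Then $f_{\mathcal S}=\prod_{s\in\mathcal S}(I-\mathbb E_s)g$.

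The function $g$ vanishes unless the label of $s$ equals one of at most $u$ other labels. Cauchy–Schwarz therefore gives $\|\mathbb E_sg\|_2^2\le(u/n)\|g\|_2^2$. The $\mathbb E_s$ are commuting projections, so
$$\|f_{\mathcal S}\|_2^2\ge(1-ku^2/n)\|g\|_2^2\ge\tfrac12\|g\|_2^2 .$$

Equality of labels within each mode defines a partition $P$ of $\mathcal S$, possibly with singletons. Each such $P$ has probability at least $n^{-a(P)}/2$, where $a(P)=|\mathcal S|-|P|$. On this event $g$ takes the value
$$g(P)=\sum_{F\text{ refining }P}b_Fn^{a(F)/2}.$$
Thus $|g(P)|\le2n^{a(P)/2}\|f_{\mathcal S}\|_2$. Now apply Möbius inversion. The Möbius function is at most $(ku)!$ in absolute value, and $a(P)\le a(F)$ whenever $P$ refines $F$. ∎

We will prove that every $F$ of size $u\le D$ and width at most $w$ satisfies
$$|\mathbb E_{\mathbb P}K_F|\le(Cu)^{Cu}N^{-u/2}\Delta^{-u/8}.\tag{6}$$
There are at most $(2^kN)^u$ slot sets with $u$ positions, and every pattern has $u\ge2$. So (6), Lemma 9 and Cauchy–Schwarz give
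$$\operatorname{Adv}_{D,w}(\mathbb P)^2\le\sum_{2\le u\le D}\big((Cu)^C\Delta^{-1/4}\big)^u\le\Delta^{-2/5}$$
for small $c$. It remains to prove (6).

### Step 2. Fourier coefficients of the design

Fix $\mathcal S=\mathcal S(F)$, with position set $U$, and let $\alpha$ have support $\mathcal S$. The final shuffle in Algorithm 1 determines a partial injection $\varphi:U\to V(G)$. Positions in its domain are *planted*, and the others are decoys. A given $\varphi$ with $u_0$ decoys has probability $(N_0)_{u_0}/(N)_u$.

Condition on the shuffle and on the labels of $G$. The modes are then independent. Suppose $\mathcal S$ has $t$ decoy slots of mode $j$, carrying the nontrivial characters $\chi_1,\dots,\chi_t$ of $\mathbb Z_n$. If $n_i$ copies of label $i$ are dealt, the product of these characters has mean
$$\frac1{(N_0)_t}[\zeta_1\cdots\zeta_t]\prod_{i\in[n]}\Big(1+\sum_{l=1}^t\zeta_l\chi_l(i)\Big)^{n_i},\tag{7}$$
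where the brackets extract a coefficient. Here $n_i$ is the original number of copies of $i$ in the urn minus $|\{e\in E_j:y_e=i\}|$.

We use (7), as a formal power series, also when some $n_i$ is negative. The two binomial counts defining $n_i$ have means at least $3\Delta/4$ and at most $\Delta/8$. By Chernoff's inequality, the exceptional event has probability at most $2kne^{-\Delta/C}$. The expression (7) is always at most $(3N)^t$ in absolute value. This convention therefore changes $\mathbb E_{\mathbb P}K_F$ by at most $N^{Cu}e^{-\Delta/C}$. That is negligible in (6), because $u\log N\le\Delta^{3/4}$. We omit this error from now on.

Each $\chi_l$ has mean zero, so each label in the original urn contributes to (7) an independent factor with mean one. After averaging over the urn, what remains is
$$\frac1{(N_0)_t}[\zeta_1\cdots\zeta_t]\prod_{e\in E_j}\Big(1+\sum_l\zeta_l\chi_l(y_e)\Big)^{-1}.$$
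Extracting the coefficient assigns each decoy slot to an edge of color $j$. An edge that receives $d$ decoy slots has weight $(-1)^dd!$.

Assign each planted slot of $\mathcal S$ to the edge on which it lies. If such a slot is open, the term has mean zero. Averaging over the labels $y_e$ forces $\alpha$ to sum to zero on the slots assigned to each edge. Since $\alpha$ is nonzero on $\mathcal S$, these groups have no singletons, and they form a pattern $P$. We obtain
$$\mathbb E_{\mathbb P}\chi_\alpha=\sum_{P:\,\mathcal S(P)=\mathcal S}c(P)\,\mathbf 1\{\alpha\in\mathcal A(P)\},\tag{8}$$
where
$$c(P)=\frac1{(N)_u}\sum_{(\iota,\varphi)}R(\varphi)\prod_{B\in P}(-1)^{d_B}d_B!,\qquad R(\varphi)=\frac{(N_0)_{u_0}}{\prod_j(N_0)_{t_j}}.\tag{9}$$
In (9), $\iota$ is an injection from the blocks of $P$ to edges of the corresponding colors. The partial injection $\varphi$ must send every planted position with a slot in $B$ to an endpoint of $\iota(B)$. The numbers $d_B$ and $t_j$ count the decoy slots in $B$ and in mode $j$.

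### Step 3. Cancellation on small trees

Fix $P$. Call a component of $I(P)$ *small* if it has fewer than $1/\gamma$ positions. Let $\tau$ be the number of small components that are trees.

Root each small tree at a position and choose a deepest block, its *pendant block*. This block has one *parent* position and at least one child. We call its children *tips*. Each tip has only one slot in $\mathcal S$.

A *skeleton* consists of $\iota$ and the restriction of $\varphi$ to the positions that are not tips. Given a skeleton, define a graph $J$ on its planted positions, with one edge for each block that meets two of them. The maps $\varphi$ and $\iota$ embed $J$ in $G$. Let $z$ be the maximum of $\operatorname{cyc}(J)$ over all skeletons. If there is no skeleton, then $c(P)=0$ and $P$ can be ignored.

**Lemma 10.** $|c(P)|\le(Cu)^{Cu}N^{-a(P)+z-\tau/2}$.

*Proof.* Fix a skeleton. Delete the tips and the decoys from $I(P)$, and call the resulting components *clusters*. Let $\kappa$ be their number. Put $e_0=\sum_v(\deg v-1)$, where the sum is over the decoys that are not tips and degrees are taken in $I(P)$. The union of the clusters has the same value of $\operatorname{cyc}$ as $J$. Counting its vertices and edges gives
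$$\kappa-e_0=u-a(P)+\operatorname{cyc}(J).\tag{10}$$

The edges $\iota(B)$, for $B$ in one cluster, form a connected subgraph of $G$, the *image* of that cluster. Call a small tree *isolated* if the cluster of its pendant block has an image that is vertex-disjoint from all other images. Let $q$ be the number of isolated trees. At least $\tau-q$ clusters have images that meet another image. So the union of all images has $\kappa'$ components, where
$$\kappa'\le\kappa-(\tau-q)/2.\tag{11}$$

*The tips of an isolated tree cancel.* Let $B$ be its pendant block. We claim that no position other than its parent and tips can be mapped to an endpoint of $\iota(B)$. By isolation, such a position would lie in the cluster of $B$. The path to it from the parent, together with $\iota(B)$, would then give a cycle in $G$ with fewer than $1/\gamma$ vertices. This contradicts sparsity.

Put $p=0$ if the parent is planted and $p=1$ otherwise. Exactly $1+p$ endpoints of $\iota(B)$ are available to the tips, whatever is done in other trees. If there are $\nu\ge1$ tips, the choices with exactly $i$ decoy tips have total weight
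$$\pi(i)=\binom\nu i(1+p)_{\nu-i}(-1)^{i+p}(i+p)!=(-1)^p\binom\nu i(1+p)_{\nu-i}(-1-p)_i ,$$
apart from the factor $R$. Vandermonde's identity gives
$$\sum_{i=0}^\nu\pi(i)=(-1)^p(0)_\nu=0.\tag{12}$$

*The factor $R$ is nearly constant.* Fix the choices for the tips of the trees that are not isolated. Then $R$ is a function of the numbers $i_1,\dots,i_q$ of decoy tips in the isolated trees. Each such tip adds one to $u_0$ and one to a single $t_j$. Extend $R$ to complex arguments by
$$(N_0)_s=\frac{\Gamma(N_0+1)}{\Gamma(N_0+1-s)}=N_0^{\,s}\exp\!\big(O((1+|s|^2)/N_0)\big),\qquad|s|\le N_0/2 .$$
The powers of $N_0$ involving $i_1,\dots,i_q$ cancel, leaving $N_0^{-e_0}$. Since $u\le\sqrt{N_0}$, we get $|R|\le CN_0^{-e_0}$ whenever $\sum_l|i_l|\le2\sqrt{N_0}$. For $q\ge1$, Cauchy's estimate on polydiscs of radius $\sqrt{N_0}/q$ gives
$$|\partial_1\cdots\partial_qR|\le C\,q^qN_0^{-e_0-q/2}$$
on the real box $\prod_l[0,\nu_l]$.

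By (12), any term that does not depend on some $i_l$ contributes zero to $\sum_i\prod_l\pi_l(i_l)R(i)$. We may therefore replace $R(i)$ by its mixed difference, which is the integral of $\partial_1\cdots\partial_qR$ over $\prod_l[0,i_l]$. All remaining weights and numbers of choices are at most $(Cu)^{Cu}$. So, also when $q=0$, the skeleton contributes to the sum in (9) at most
$$(Cu)^{Cu}N^{-e_0-q/2}\le(Cu)^{Cu}N^{-\kappa'}N^{u-a(P)+z-\tau/2}$$
in absolute value. The inequality follows from (10) and (11).

*Counting skeletons.* There are at most $(Cu)^{Cu}N^{\kappa'}$ skeletons with a given $\kappa'$. To see this, order the blocks so that each component of the union of images grows connectedly. Its first edge has at most $N$ choices. Every later edge is determined by its color and one previously used vertex. Given $\iota$, each position has at most three choices.

Summing over $\kappa'$ and dividing by $(N)_u\ge(N/2)^u$ proves the lemma. ∎

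### Step 4. Using the width of the test

Form a bipartite multigraph on the blocks of $P$ and the blocks of $F$, with one edge for each slot. Suppose it has $\rho_0$ components, and put $\rho=|P|+|F|-2\rho_0$. Every element of $\mathcal A(P)\cap\mathcal A(F)$ is a $\mathbb Z_n$-flow on this graph. Hence
$$|\mathcal A(P)\cap\mathcal A(F)|\le n^{|\mathcal S|-|P|-|F|+\rho_0}=n^{(a(P)+a(F)-\rho)/2}.\tag{13}$$

Write $a=a(P)$ and take a skeleton with $\operatorname{cyc}(J)=z$. We claim that
$$u-a\le\tau+\gamma u-z,\qquad a-z\ge u/2,\qquad z\le\rho+\gamma u.\tag{14}$$

For the first inequality, sum (5) over the components of $I(P)$. Small trees contribute $\tau$, and the other small components contribute at most zero. There are at most $\gamma u$ further components. They contain every cycle of $J$, because $G$ has girth at least $1/\gamma$. Their contribution is thus at most $\gamma u-z$.

The second inequality also follows from (5), since $z\le\operatorname{cyc}(I(P))$ and each component has at least two positions.

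For the third, recall that the edges of $J$ are blocks of $P$. Consider a component of the bipartite multigraph with $p_1$ blocks of $P$ and $p_2$ blocks of $F$. Delete all edges of $J$ in this component if $p_2\ge2$, and all but one if $p_2=1$. This deletes at most $p_1+p_2-2$ edges, hence at most $\rho$ in total. The surviving edges are contained in distinct blocks of $F$. The surviving graph is therefore a minor of $I(F)$ and has treewidth at most $w$. It also embeds in $G$, so it has $\operatorname{cyc}\le\gamma u$. This proves (14).

By (8), (13) and Lemma 10, the contribution of $P$ to $N^{u/2}|\mathbb E_{\mathbb P}K_F|$ is at most $(Cu)^{Cu}$ times
$$N^{u/2-a+z-\tau/2}\,n^{(a-\rho)/2}\le N^{\gamma u/2}\Delta^{(z-a)/2}n^{(z-\rho)/2}\le\big(N^{\gamma}\Delta^{-1/4}\big)^u\le\Delta^{-u/8}.$$
The first step uses the first inequality in (14), the second uses the other two, and the last uses $\Delta\ge N^{8\gamma}$. Summing over $P$ proves (6) and the theorem. ∎

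## Appendix C. Proof of Theorem 6

Take $C_0=11C_1$. Then $N^{8\gamma}\le n^{11\gamma}\le\Delta$. Conditionally on the long wedges drawn, the planted network is $(\gamma,w)$-sparse and has at most $N/4$ vertices. Theorem 5 and averaging prove (a).

### C.1 Subspace estimation

The planted network has no parallel edges. So two of its vertices specify the same entry with total probability at most $kNn^{1-k}+N^2n^{-k}=o(1)$. Up to an event of probability $o(1)$, we may therefore give each vertex its own independent noise variable. We may also replace that variable by zero when its absolute value exceeds $\log n-1$. The noise remains centered, and every observation is at most $\log n$ in absolute value.

Write $T=n^{k/2}\,\mathcal C\times_1U_1\cdots\times_kU_k$, where $U_j$ has $r$ orthonormal columns. By (1), $\|\mathcal C\|_F\le1$ and $\sigma_r(\mathcal C_{(j)})\ge\lambda$. A uniform row of $\sqrt n\,U_j$ has second moment matrix $I_r$. Averaging over the label of an edge therefore contracts the two copies of $\mathcal C$ at its ends, and
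$$\mathbb EZ_j=U_j\Big(\sum_{G\in\mathcal G_j}\omega(G)G(\mathcal C)\Big)U_j^\top .$$
By Theorem 4, this matrix has the column space of $U_j$, and $\sigma_r(\mathbb EZ_j)\ge\lambda^2/2$.

Put $\Lambda=r^{k+1}(2\log n)^h=\Delta^{o(1)}$. The $M$ summands of $Z_j$ are independent and have norm at most $B=n\Lambda/M$. Their open labels are uniform, so both matrix variances of the sum are at most $V=n\Lambda^2/M$. The matrix Bernstein inequality [20, Theorem 1.6] gives, with probability $1-o(1)$,
$$\|Z_j-\mathbb EZ_j\|\le C\big(\sqrt{V\log n}+B\log n\big)=\Delta^{-1/2+o(1)} .$$

Suppose that $A$ has rank $r$ and left singular vectors $U$, and that $Q$ projects onto the top $r$ left singular vectors of $Z$. Then
$$\sigma_r(A)\|(I-Q)U\|\le\|(I-Q)A\|\le\sigma_{r+1}(Z)+\|Z-A\|\le2\|Z-A\|.\tag{15}$$
Hence $\|(I-Q_j)U_j\|\le\Delta^{-1/2+o(1)}$.

### C.2 Denoising

The isolated vertices supply independent uniform entries. For a fixed tensor $X$ and a batch of $M'$ such entries, put
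$$\tilde X=X+\frac{n^k}{M'}\sum_v(Y_{x_v}-X_{x_v})\mathbf e_{x_v}.$$
Then $\mathbb E\tilde X=T$. For any fixed orthogonal projection $\mathcal P$,
$$\mathbb E\|\mathcal P(\tilde X-T)\|_F^2\le\frac{n^k}{M'}\sum_{x\in[n]^k}\|\mathcal P\mathbf e_x\|_F^2\big((T-X)_x^2+\sigma^2\big).\tag{16}$$
Condition on the long wedges, and take $X=0$, $M'=M$ and $\mathcal P=Q_1\otimes\cdots\otimes Q_k$. The right side of (16) is at most $2r^kn^k/M$. Moreover,
$$\|T-\mathcal PT\|_F\le\sum_j\|(I-Q_j)U_j\|\,\|T\|_F.\tag{17}$$
Since $\|T\|_F\ge\lambda n^{k/2}$, Markov's inequality proves (b).

### C.3 Noiseless refinement

We use fresh batches and trimming, as in [13]. By (1), the rows of $U_j$ have norm at most $1/(\lambda\sqrt n)$.

Let $Q$ be a rank-$r$ projector with $\delta=\|(I-Q)U_j\|=o(1)$. An orthonormal basis of its range is within Frobenius distance $\sqrt{2r}\,\delta$ of a rotation of $U_j$. Project each row of this basis onto the ball of radius $1/(\lambda\sqrt n)$. This does not increase that distance, so the new matrix has smallest singular value at least $1/2$. The projector $Q'$ onto its column space satisfies
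$$\|(I-Q')U_j\|\le\sqrt{2r}\,\delta,\qquad\max_i\|Q'e_i\|\le2/(\lambda\sqrt n).$$
We call $Q'$ the *trimmed* projector.

Split the isolated vertices into $2\lceil\Delta^{1/4}\rceil$ batches of size $M'=n\Delta^{3/4-o(1)}$. Start with $X=0$ and the trimmed projectors from Section C.1. Suppose that at the start of a round $\|X-T\|_F=\eta\|T\|_F$ with $\eta\le1$, and that $\|(I-Q_j)U_j\|\le\Delta^{-1/10}$ for all $j$.

Form $\tilde X$ from a fresh batch. For each $j$, apply $Q_l$ in every mode $l\ne j$ and unfold along mode $j$. The mean of this matrix has the column space of $U_j$, and its $r$th singular value is at least $\lambda n^{k/2}/2$. By (16), its mean squared deviation is $O(n/M')\,\eta^2\|T\|_F^2$. Markov's inequality and (15) show that, except with probability $\Delta^{-1/2}$, its trimmed top-$r$ left singular projector $Q_j'$ satisfies
$$\|(I-Q_j')U_j\|\le\Delta^{-1/8+o(1)}\eta .$$

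Form $\tilde X$ again from another fresh batch, and put $X'=\tilde X\times_1Q_1'\cdots\times_kQ_k'$. By (16) and (17), except with probability $\Delta^{-1/2}$,
$$\|X'-T\|_F\le\Delta^{-1/8+o(1)}\eta\|T\|_F\le e^{-1}\eta\|T\|_F .$$
Thus $X'$ and the $Q'_j$ satisfy the hypotheses of the next round. All $\lceil\Delta^{1/4}\rceil$ rounds succeed with probability $1-O(\Delta^{-1/4})$, which proves (c). ∎

## Appendix D. Proof of Theorem 7

### D.1 A test of width two

Put $t=\lceil\log_2D\rceil+k+4$ and $L=4t+1=O(\log D)$. Let $X_1$ be the sum of $\mathbf 1_F$ over patterns of size at most $L$ whose incidence graph is connected and has $\operatorname{cyc}=2$. Let $X_2$ be the sum of $\mathbf 1_F$ over patterns of size three whose incidence graph is a path. A graph with $\operatorname{cyc}\le2$ has no $K_4$ minor, so
$$f=X_1+n^{-2}X_2\in\mathcal T_{L,2}.$$

By (5), a pattern of size $u$ counted by $X_1$ has probability $n^{-u-1}$ under $\mathbb Q$. Suppose two such patterns share a position and cover $u$ positions together. Their joint probability is at most $n^{-u-1}$, because each further position, added in a connected order, imposes a new equality. Patterns on disjoint sets of positions are independent. Therefore
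$$\mathbb E_{\mathbb Q}X_1^2\le n^{-1}\big(\Delta(CL)^C\big)^{2L}.$$
Choose $c$ so that $\Delta^{2L}\le\sqrt n$. Since $(CL)^{2CL}=n^{o(1)}$, this bound is $o(1)$. The same count gives $\mathbb E_{\mathbb Q}X_2^2=O(n^2\Delta^6)=o(n^4)$.

Hence $\mathbb E_{\mathbb Q}f^2=o(1)$, and the hypothesis gives $\mathbb E_{\mathbb P}f=o(1)$. With probability $1-o(1)$ under $\mathbb P$, we therefore have $X_1=0$ and $X_2<n^2$. Fix such a sample.

### D.2 Few entries can be predicted

Associate with each entry the indicator vector of its $k$ indices in $\mathbb F_2^{kn}$. Call $y\in[n]^k$ *reachable* if its vector is the sum of the vectors of at most $D$ sampled entries.

If $y$ is not reachable, then $T_y$ is independent of any $D$ observed values. Every estimator of degree $D$ then satisfies $\mathbb E[\hat T_yT_y]=0$, so $\mathbb E(\hat T_y-T_y)^2\ge1$. It suffices to show that at most $N+n^2=o(n^k)$ entries are reachable.

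Let $S$ be a minimal set of positions that reaches $y$, and put $u=|S|\le D$. In each mode, pair the slots of $S$ that have equal labels, leaving exactly one slot open. This defines a network $J$ on $S$.

In each component of $J$, the number of open slots of any one mode has the same parity as the number of vertices. So all $k$ open slots lie in a single component, of odd size. Every other component sums to zero, and minimality shows that $J$ is connected. Thus $u$ is odd and
$$\operatorname{cyc}(J)=(k/2-1)(u-1).$$
The cases $u=1$ and $u=3$ account for at most $N$ and $X_2$ entries, respectively.

Suppose that $u\ge5$, so that $\operatorname{cyc}(J)\ge2$. We use a Moore bound argument, in the spirit of [17]. Grow a breadth-first tree in $J$ to depth $t$. If the ball it spans had two edges outside the tree, these edges and the paths from their ends to the root would form a pattern counted by $X_1$. So there is at most one such edge. In particular the ball is not all of $J$, and the tree contains a path $v_0,\dots,v_t$ from the root.

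Call a vertex *exceptional* if it has an open slot or lies on that one edge. There are at most $k+2$ exceptional vertices. Every other vertex of depth less than $t$ has at least $k-1\ge2$ children.

For $0\le i\le k+2$, consider the subtree at $v_i$ with the subtree at $v_{i+1}$ removed. These $k+3$ sets are disjoint, so one of them contains no exceptional vertex. That set has at least $2^{t-k-3}>D$ vertices, which contradicts $u\le D$. Hence $u\le3$, and the theorem follows. ∎
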